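# Piecewise-Linear MCMC with Isotropic Velocities: the Optimal Order of the Number of Events for Log-Concave Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The work done by a piecewise-deterministic sampler is usually measured by its number of events. We determine how few events suffice to decorrelate every function of the position, for each log-concave density $\pi\propto e^{-U}$ with $U$ finite on $\mathbb R^d$. Consider stationary samplers whose position moves along straight lines, with an isotropic velocity independent of the position and with arbitrary auxiliary variables. Up to universal constants, the least possible number of events is $\sqrt{C_P}\,\mathbb E_\pi|\nabla U|$, where $C_P$ is the Poincaré constant of $\pi$. It is attained by a suitably tuned Hamiltonian bouncy particle sampler with a *linear* reference potential, once the target has been augmented by one coordinate. For condition number $\kappa$, this exact sampler needs $O(\sqrt{\kappa d})$ events and gradient evaluations in stationarity, whereas the bound known for the bouncy particle sampler is $O(\sqrt\kappa\,d)$. Without augmentation, no choice of quadratic reference potential, event rate and velocity kernel uses fewer than order $d$ events on a non-Gaussian i.i.d. log-concave target. A local version of the sampler applies to sums of convex factors with square-integrable gradients. On bounded-degree Gaussian fields with bounded Poisson counts, its number of coordinate updates is optimal in the same class up to a factor $O(\sqrt{\log d})$.

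**Keywords:** bouncy particle sampler; Hamiltonian dynamics; hypocoercivity; logarithmic barrier; lower bounds; piecewise-deterministic Markov process.

## 1 Introduction

Markov chain Monte Carlo (MCMC) methods built on piecewise-deterministic Markov processes (PDMP) follow a simple flow and correct it at random times. The best known is the bouncy particle sampler (BPS) [25, 5]. Vanetti, Bouchard-Côté, Deligiannidis and Doucet [27] placed it in a general framework, which allows randomized bounces, local updates and Hamiltonian flows. In their Hamiltonian BPS, later studied as the Boomerang sampler [3], the flow is that of a tractable potential $V$, and the bounces account for $U-V$.

However, these samplers are slow in high dimension. On a standard Gaussian target, the BPS decorrelates a coordinate in order $\sqrt d$ events [9], but needs order $d$ events for the log-density [4]. The randomized bounces analysed in [26] improve only the constant. The lower bound of [8], which holds for a wider class of processes, is of order $\sqrt d$. It is therefore natural to ask how much can be gained from the freedom offered by [27].

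We answer this question for log-concave targets.

First, we show that this freedom does not remove the factor $d$ on the original state space. Whatever the rate and the velocity kernel, at least $\operatorname{Var}_\pi(U-V)/4$ events are needed. For a non-Gaussian i.i.d. target, this is of order $d$ for every quadratic $V$.

Second, we show that one more coordinate does remove it. We run the Hamiltonian BPS on the epigraph of $U$, with a linear $V$ and with bounces off a logarithmic barrier. The original position still moves along straight lines, and $O(\sqrt{C_P}\,\mathbb E_\pi|\nabla U|)$ events suffice, with no smoothness assumption. We prove a matching lower bound for each target. It covers all stationary piecewise-linear processes with an isotropic velocity independent of the position.

Third, we give a local version, with one extra coordinate per convex factor. It is nearly optimal on Gaussian fields with Poisson observations, the type of model used in the experiments of [27], when degrees and counts are bounded.

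Section 2 defines the processes and their cost and reviews earlier work. Section 3 states the lower bounds. Section 4 presents the new sampler and its guarantees. Invariance and the lower bounds are proved in Appendix A, and the upper bounds in Appendix B.

## 2 Continuous-time PDMP and their cost

### 2.1 PDMP

Let $\mathcal Z=\mathcal O\times\mathcal V$, where $\mathcal O\subset\mathbb R^k$ is open and $\mathcal V$ is a symmetric set of velocities. A PDMP follows a flow $(\Phi_t)_{t\in\mathbb R}$ on $\mathbb R^k\times\mathcal V$. Events occur at rate $\lambda(z)$, and at an event the state is redrawn from a kernel $Q(z,\cdot)$. We call a piece of trajectory of the flow a *flight*.

We consider flows that preserve a reference measure $dz$, and a probability measure $\rho(dz)=e^{-H(z)}dz$ on $\mathcal Z$. Let $\mathcal S$ reverse the velocity, and put $\lambda^*=\lambda\circ\mathcal S$.

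**(A1)** Conditions on $\Phi$, $\lambda$ and $Q$.

1. The rate $\lambda$ is locally bounded on $\mathcal Z$, and $\Lambda:=\int\lambda\,d\rho<\infty$.
2. Along every flight inside $\mathcal Z$,
$$H(\Phi_tz)-H(z)=\int_0^t(\lambda-\lambda^*)(\Phi_rz)\,dr .$$
Moreover, $H\to\infty$ along any flight that reaches the boundary of $\mathcal O$.
3. $\int\rho(dz)\lambda(z)Q(z,dz')=\lambda^*(z')\rho(dz')$.

Conditions 2 and 3 are the invariance conditions of [27, Section 2.2], written in integrated form for a divergence-free flow. The local and doubly stochastic conditions given there imply them for the total rate and kernel.

**Proposition 1.** *Assume (A1). Started from $\rho$, the PDMP is non-explosive and stationary. Its time reversal is a PDMP with flow $\Phi_{-t}$, rate $\lambda^*$ and a kernel $Q^*$ satisfying*
$$\rho(dz)\lambda(z)Q(z,dz')=\rho(dz')\lambda^*(z')Q^*(z',dz).\tag{1}$$

Time reversal of PDMPs is treated in [16]. We include a proof because our rates can be discontinuous and are singular at the boundary.

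### 2.2 Targets and cost

The following assumption is in force throughout.

**(A2)** The target is $\pi(x)\propto e^{-U(x)}$, where $U:\mathbb R^d\to\mathbb R$ is convex and $e^{-U}$ is integrable.

The gradient of a convex function means a fixed measurable choice of subgradient. For a probability measure $\mu$, let $C_P(\mu)$ be the least constant such that $\operatorname{Var}_\mu f\le C_P(\mu)\,\mathbb E_\mu|\nabla f|^2$ for all locally Lipschitz $f$. It is finite when $\mu$ is log-concave. We write $C_P=C_P(\pi)$. The letters $c,C$ denote positive universal constants unless stated otherwise.

We say that $U$ has condition number $\kappa=L/m$ if $U\in C^2$ and $mI\preceq\nabla^2U\preceq LI$ with $m>0$. In that case $C_P\le1/m$ and $\mathbb E_\pi|\nabla U|^2=\mathbb E_\pi\Delta U\le Ld$.

Consider a stationary sampler with position $x_t\sim\pi$ and a mean number $\Lambda$ of events per unit time. Its *decorrelation time* and its *cost* are
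$$\tau=\inf\Big\{t>0:\ \operatorname{Cov}\big(f(x_0),f(x_t)\big)\le\tfrac12\operatorname{Var}_\pi f\ \text{ for all }f\in L^2(\pi)\Big\},\qquad \mathcal C=\Lambda\tau .$$
The cost does not depend on the unit of time. Our lower bounds use only this weak notion of decorrelation. Our upper bounds give exponential convergence in $L^2$.

### 2.3 Existing algorithms and bounds

**Upper bounds.** Explicit $L^2$ rates for PDMP samplers were obtained in [1] and sharpened by Lu and Wang [19]. For convex potentials, under some regularity conditions, they obtain the rate $C_P^{-1/2}$ for randomized Hamiltonian Monte Carlo with the exact flow, and $(dC_P)^{-1/2}$ for the BPS. For condition number $\kappa$, their results give $\mathcal C=O(\sqrt\kappa\,d)$ for the BPS and $O(\kappa d)$ for the Zig-Zag sampler. Lu and Luo [17, 18] obtain $\widetilde O(\sqrt\kappa\,d)$ gradient evaluations for the BPS, also from a cold start.

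**Lower bounds.** Chevallier [8] proves that order $\sqrt d$ events are needed on i.i.d. targets when the flow and the auxiliary distribution have product form. Eberle and Lörler [11] show that a lift of a reversible diffusion improves its relaxation time by at most a square root. Theorem 4 combines versions of these two ideas, without product structure or the Markov property. Theorem 2 is an analogue of the specific-heat bound for Metropolis algorithms [6]. Its proof uses forward and backward martingales in the manner of [20].

**Epigraph constructions.** Sampling under the graph of a density goes back to slice sampling [22]. Kook and Vempala [14] use a linear potential on the epigraph of $U$. The closest dynamics to ours are billiards with hard walls. Square-root relaxation bounds are proved in [12] for reflected Hamiltonian dynamics in convex domains. Liu, Peng, Stepin and Tang [15, Proposition C.19] prove such a bound under a constant force, and apply it to truncated epigraphs.

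We replace the wall by a logarithmic barrier, as in interior-point methods [23]. This gives a process driven by event rates, to which the framework of [27] applies. We then choose the vertical scale so that the cost matches a lower bound for every target.

**Other types of algorithm.** Fewer gradient evaluations are possible outside the class studied here. The Proximal BPS [7] is a discrete-time chain with curved flights around resampled reference points, and uses $\widetilde O(\sqrt\kappa\,d^{1/4})$ gradients from a warm start. With unrestricted computation between queries, $d^{o(1)}$ queries give constant accuracy when $\kappa\le2$ [24]. We do not improve these query bounds.

## 3 Lower bounds

### 3.1 Hamiltonian PD-MCMC on the original space

By a *scheme with reference $V$* we mean a PDMP for $(x,v)$ that satisfies (A1) with $\mathcal O=\mathbb R^d$ and $\rho=\pi\otimes\psi$, and whose kernel leaves $x$ unchanged. Its flow is $\dot x=v$, $\dot v=-\nabla V(x)$, and one of the following holds:

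- $V$ is a polynomial of degree at most two and $\psi=\mathcal N(0,I_d)$;
- $V=0$ and $\psi$ is any symmetric law.

This includes the global, local and doubly stochastic BPS, the Zig-Zag sampler, the randomized bounces of [27, Section 2.3], and the Hamiltonian BPS with any Gaussian reference.

**Theorem 2.** *For any scheme with reference $V$, the residual $W=U-V$ satisfies, in stationarity,*
$$\mathbb E\big(W(x_t)-W(x_0)\big)^2\le4\Lambda t .$$
*Consequently $\mathcal C\ge\frac14\operatorname{Var}_\pi(U-V)$.*

**Corollary 3.**

*(a) If $U$ has condition number $\kappa$, every scheme with reference $0$ has $\mathcal C\ge d/(4+4\kappa)$.*

*(b) Let $U(x)=\sum_{j=1}^du(x_j)$, where $u$ is convex and not quadratic. There is $\delta>0$, depending only on $u$, such that $\mathcal C\ge\delta d$ for every scheme with any reference $V$.*

### 3.2 All piecewise-linear samplers

By a *piecewise-linear sampler* we mean a stationary process $(x_t,v_t)$ with the following properties.

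- $x_t=x_0+\int_0^tv_r\,dr$, and $v_t$ changes only at events, which have finite mean rate $\Lambda$.
- $(x_t,v_t)\sim\pi\otimes\psi$, where $\psi$ is rotation invariant and $0<\mathbb E_\psi|v|<\infty$.

The process need not be Markov, so it may be driven by any auxiliary variables. Let $\Lambda_j$ be the mean rate of jumps of the $j$-th coordinate of $v_t$. For local methods, the relevant cost is the number of coordinate updates, $\mathcal C_{\rm loc}=\tau\sum_j\Lambda_j$.

**Theorem 4.** *Every piecewise-linear sampler satisfies*
$$\mathcal C\ge\tfrac18\sqrt{C_P}\;\mathbb E_\pi|\nabla U|,\qquad \mathcal C_{\rm loc}\ge\tfrac18\sqrt{C_P}\sum_{j=1}^d\mathbb E_\pi|\partial_jU| .$$

## 4 The barrier BPS

### 4.1 Algorithm description

By Theorem 2, a fast Hamiltonian BPS needs a residual of small variance. We obtain one by enlarging the target.

**(A3)** $U=\sum_{i=1}^nU_i$, where each $U_i:\mathbb R^d\to\mathbb R$ is convex, and at most $K$ of the $U_i$ depend on any given coordinate.

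The global method corresponds to $n=K=1$. Fix $G_1,\dots,G_n>0$. For $q=(x,y)\in\mathbb R^d\times\mathbb R^n$, define
$$s_i(q)=G_iy_i-U_i(x),\qquad \mathcal O=\{q:\ s_i(q)>0\text{ for all }i\},$$
$$V(q)=\sum_iG_iy_i,\qquad W_i(q)=-2\log s_i(q),\qquad \bar U=V+\sum_iW_i .$$
Each $s_i$ is concave, so $\mu\propto e^{-\bar U}\mathbf 1_{\mathcal O}$ is log-concave. Moreover,
$$e^{-\bar U}=e^{-U(x)}\prod_is_i^2e^{-s_i}.$$
Hence, under $\mu$, the variables $x,s_1,\dots,s_n$ are independent, $x\sim\pi$, and each $s_i$ has the $\mathrm{Gamma}(3,1)$ law.

Add a velocity $\xi=(v,p)\in\mathbb R^d\times\mathbb R^n$ and let $\rho=\mu\otimes\mathcal N(0,I_{d+n})$. The *barrier BPS* is the local Hamiltonian BPS for $\mu$ with the linear reference $V$. Its flow is
$$\dot x=v,\qquad\dot v=0,\qquad\dot y_i=p_i,\qquad\dot p_i=-G_i .$$
Factor $i$ causes bounces at rate
$$\lambda_i=\langle\xi,\nabla W_i\rangle_+=\frac2{s_i}\big(\langle v,\nabla U_i(x)\rangle-G_ip_i\big)_+ .$$
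At such a bounce, $\xi$ becomes $R_i\xi=\xi-2\langle\xi,\nu_i\rangle\nu_i$, where $\nu_i$ is the unit vector along $(\nabla U_i(x),-G_ie_i)$. At rate $\gamma>0$, the whole of $\xi$ is redrawn from $\mathcal N(0,I_{d+n})$.

Along a flight, $s_i$ is a strictly concave function of time. The integral of $\lambda_i$ is therefore zero until $s_i$ reaches its maximum $s_i^*$, and equals $2\log(s_i^*/s_i(t))$ afterwards. As for the BPS on convex potentials [5], event times are thus found by one-dimensional convex problems.

> **Algorithm 1** Barrier BPS
>
> 1. Given $x$, draw $s_i\sim\mathrm{Gamma}(3,1)$ for each $i$, and draw $(v,p)\sim\mathcal N(0,I_{d+n})$.
> 2. Repeat:
>
>    (a) For each $i$, let $s_i(t)=s_i+G_ip_it-\frac12G_i^2t^2-U_i(x+tv)+U_i(x)$, and let $t_i^*$ maximize this function on $[0,\infty)$.
>
>    (b) Draw $\zeta_i$ uniformly on $(0,1)$, and solve $s_i(t_i)=\sqrt{\zeta_i}\,s_i(t_i^*)$ for $t_i>t_i^*$. Draw $t_0\sim\mathrm{Exp}(\gamma)$.
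>
>    (c) Follow the flow for time $\min_{0\le i\le n}t_i$.
>
>    (d) If $t_0$ is the minimum, redraw $(v,p)$. If $t_i$ is the minimum for some $i\ge1$, apply $R_i$.

A bounce of factor $i$ changes only $p_i$ and the coordinates of $v$ on which $U_i$ depends. As in the local BPS, only the clocks of factors sharing a coordinate with $U_i$ need to be redrawn.

**Proposition 5.** *Assume (A3). The barrier BPS satisfies (A1). In stationarity, $(x_t,v_t)$ is a piecewise-linear sampler for $\pi$, and*
$$\Lambda\le\gamma+\tfrac25\sum_i\big(G_i+\mathbb E_\pi|\nabla U_i|\big),$$
*provided that these expectations are finite.*

We assume from now on that $\mathbb E_\pi|\nabla U_i|<\infty$ for all $i$. This is automatic when $n=1$; see (3) below.

### 4.2 Rate of convergence

Let $P_t$ be the transition semigroup of the barrier BPS. Let $L^2_0(\rho)$ be the space of square-integrable functions with mean zero.

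**Theorem 6.** *Assume (A3) and that each $\nabla U_i$ is $\pi$-integrable. For all $G_i>0$, $\gamma>0$ and $f\in L_0^2(\rho)$,*
$$\|P_tf\|_{L^2(\rho)}\le5e^{-rt}\|f\|_{L^2(\rho)},\qquad r=\frac{\gamma}{4\big(7\sqrt K+\gamma\sqrt{C_P(\mu)}\big)^2}.\tag{2}$$
*In particular $\tau\le(\log10)/r$.*

The absence of $d$ has a simple explanation. In the analysis of the BPS, the factor $\sqrt d$ arises when $\langle\nabla U,\nabla u\rangle$ is bounded for the solution $u$ of a Poisson equation. Here only $\langle\nabla W_i,\nabla u\rangle$ has to be bounded. A logarithmic barrier satisfies $\nabla W_i\nabla W_i^{\mathsf T}\preceq2\nabla^2W_i$, so this term is controlled by the curvature term in Bochner's identity.

### 4.3 The global method

**Theorem 7.** *Assume (A2) and take $n=1$. Choose $G\ge\mathbb E_\pi|\nabla U|$, $\sigma\ge\sqrt{C_P}$ and $\gamma=1/\sigma$. Then $r\ge c/\sigma$ and $\Lambda\le3G$, so that $\mathcal C\le CG\sigma$. Consequently, for every target satisfying (A2),*
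$$\tfrac18\sqrt{C_P}\;\mathbb E_\pi|\nabla U|\ \le\ \inf\mathcal C\ \le\ C\sqrt{C_P}\;\mathbb E_\pi|\nabla U| ,$$
*where the infimum is over all piecewise-linear samplers.*

The sampler thus combines the convergence rate of exact randomized Hamiltonian dynamics with the event rate of the BPS. We note three consequences.

1. For condition number $\kappa$, the choice $G=\sqrt{Ld}$ and $\sigma=m^{-1/2}$ gives $\mathcal C\le C\sqrt{\kappa d}$. For $d\ge2$, no piecewise-linear sampler improves this order. To see this, apply Theorem 4 to a Gaussian whose precision matrix has eigenvalues $m,L,\dots,L$.
2. In the setting of Corollary 3(b), suppose that $u'$ is square integrable under the marginal law. Since $C_P$ does not depend on $d$, the cost falls from order at least $d$ to order $\sqrt d$.
3. By (2), the asymptotic variance of the time average of any $f\in L^2(\pi)$ is at most $10\operatorname{Var}_\pi(f)/r$. An effective sample therefore costs at most $CG\sigma$ events, for every such $f$.

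For smooth potentials, the one-dimensional problems in Algorithm 1 can be avoided. The next result uses thinning on short windows, as in [17].

**Proposition 8.** *Suppose that $U$ has condition number $\kappa$, and take $n=1$, $G=\sqrt{Ld}$ and $\gamma=\sqrt m$. The stationary barrier BPS can be simulated exactly on $[0,t]$ with at most $1+23Gt$ evaluations of $(U,\nabla U)$ in expectation. This is $O(\sqrt{\kappa d})$ evaluations per decorrelation time.*

### 4.4 The local method

**Theorem 9.** *Assume (A3), with $\nabla U_i\in L^2(\pi)$ for all $i$. Let $\sigma\ge\sqrt{C_P}$ and $\ell=\log(d+n)$. Choose*
$$G_i=\max\big\{\|\nabla U_i\|_{L^2(\pi)},\,1/\sigma\big\},\qquad\gamma=1/(\sigma\sqrt\ell).$$
*Then $r\ge c/(K\sigma\sqrt\ell)$ and*
$$\mathcal C\le CK\sqrt{\ell}\,\Big(n+\sigma\sum_i\|\nabla U_i\|_{L^2(\pi)}\Big).$$

No bound on second derivatives is needed. The logarithm comes only from Klartag's bound [13] in the Kannan–Lovász–Simonovits problem, and any improvement of that bound carries over.

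As an example, take a graph on $\{1,\dots,d\}$ with degrees between $1$ and $M$. Suppose that counts $o_j\in\{0,\dots,M\}$ are observed on a set $J$ of vertices. For $\alpha_j\in[0,1]$, let
$$U(x)=\frac12\sum_{j\sim k}(x_j-x_k)^2+\sum_j\Big\{\frac{\alpha_j}2x_j^2+\mathbf 1_{j\in J}\,(e^{x_j}-o_jx_j)\Big\}.$$
Assume that $e^{-U}$ is integrable, and use one factor per edge and one per vertex.

**Corollary 10.** *For this target, every piecewise-linear sampler has $\mathcal C_{\rm loc}\ge d\sqrt{C_P}/12$. The barrier BPS of Theorem 9, with $\sigma=\sqrt{C_P}$, has $\mathcal C_{\rm loc}\le C_M\,d\sqrt{C_P\log d}$, where $C_M$ depends only on $M$.*

## 5 Discussion

The reference potential of a Hamiltonian BPS is usually chosen to approximate the target. Theorem 2 limits what this can achieve on the original space. After one coordinate has been added, a linear reference is enough, and no further auxiliary variables can improve the order of the cost within the piecewise-linear class.

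Our results have three limitations. They concern stationarity and warm starts, since (2) gives a poor bound from a cold start. The upper bounds use convexity. The lower bound of Theorem 4 does not cover position-dependent velocity laws, which are suggested in the discussion of [27], or flows that adapt to the current state. A constant mass matrix is covered after a linear change of variables.

We have not optimized the constants or tested the sampler numerically.

## Appendix A. Proofs of invariance and of the lower bounds

We first record a basic inequality. A log-concave density is unimodal along lines and decays exponentially. Hence, for each $j$,
$$(3C_P)^{-1/2}\le\mathbb E_\pi|\partial_jU|=2\int\max_{x_j}\pi(x)\,dx_{-j}<\infty .\tag{3}$$
For the lower bound, note that the integral is at least the supremum of the marginal density of $x_j$. That supremum is at least $(12\operatorname{Var}_\pi x_j)^{-1/2}$, and $\operatorname{Var}_\pi x_j\le C_P$.

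**Proof of Proposition 1.** By (A1.2), the integral of $\lambda$ along a flight is at least the increase of $H$. Almost surely, therefore, an event occurs before a flight reaches the boundary. By (A1.3) and disintegration, there is a kernel $Q^*$ satisfying (1).

Define the kernels
$$T_r(z,dz')=e^{-\int_0^r\lambda(\Phi_az)\,da}\,\delta_{\Phi_rz}(dz'),\qquad J(z,dz')=\lambda(z)Q(z,dz'),$$
with $T_r(z,\cdot)=0$ if the flight leaves $\mathcal Z$. Define $T_r^*$ and $J^*$ in the same way from $(\Phi_{-t},\lambda^*,Q^*)$. Since the flow preserves $dz$, condition (A1.2) gives
$$\rho(dz)T_r(z,dz')=\rho(dz')T_r^*(z',dz).$$
Equation (1) is the same relation for $J$ and $J^*$.

Consider paths on $[0,t]$ with exactly $k$ events and flight durations $r_0,\dots,r_k$, whose sum is $t$. The joint law of the durations and of the endpoints of the flights is
$$\rho\otimes T_{r_0}\otimes J\otimes\cdots\otimes J\otimes T_{r_k}\ dr_0\cdots dr_{k-1}.$$
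Applying the two relations successively turns this into the corresponding law for the starred process, read backwards. Thus the two path laws, restricted to paths that stay in $\mathcal Z$ and have finitely many events, are time reversals of each other.

In particular, the law of $z_t$ on the event of no explosion by time $t$ is at most $\rho$. The expected number of events before both $t$ and the explosion time is then at most $\Lambda t<\infty$, so explosion has probability zero. Both restricted laws therefore have mass one, and $z_t\sim\rho$. ∎

**Proof of Theorem 2.** Along a flight, $H$ and $W$ have the same increments. Events do not change $x$. By (A1.2),
$$W(x_t)-W(x_0)=\int_0^t(\lambda-\lambda^*)(z_r)\,dr=M^*-M,$$
where $N_t$ is the number of events in $[0,t]$ and
$$M=N_t-\int_0^t\lambda(z_r)\,dr,\qquad M^*=N_t-\int_0^t\lambda^*(z_r)\,dr .$$
The variable $M$ is a compensated counting process evaluated at time $t$, so $\mathbb EM^2=\Lambda t$. By Proposition 1, $M^*$ is the same quantity for the reversed process, so $\mathbb E(M^*)^2=\mathbb EN_t=\Lambda t$. This proves the first claim.

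If $t$ belongs to the set defining $\tau$, then for all $f\in L^2(\pi)$,
$$\mathbb E\big(f(x_t)-f(x_0)\big)^2=2\operatorname{Var}_\pi f-2\operatorname{Cov}\big(f(x_0),f(x_t)\big)\ge\operatorname{Var}_\pi f.\tag{4}$$
Log-concavity implies $W\in L^2(\pi)$, and we take $f=W$. ∎

**Proof of Corollary 3.** (a) Translate so that $\mathbb E_\pi x=0$, and put $g=\langle x,\nabla U\rangle$. Integration by parts gives $\mathbb E_\pi[f(g-d)]=\mathbb E_\pi\langle x,\nabla f\rangle$. The choices $f=1$, $f=U$ and $f=g$ give
$$\mathbb E_\pi g=d,\qquad\operatorname{Cov}_\pi(U,g)=d,\qquad\operatorname{Var}_\pi g=d+\mathbb E_\pi\langle x,\nabla^2U\,x\rangle\le(1+\kappa)d .$$
By Cauchy–Schwarz, $\operatorname{Var}_\pi U\ge d/(1+\kappa)$.

(b) The coordinates are independent, so $\operatorname{Var}_\pi W\ge\sum_j\operatorname{Var}_\pi\big(\mathbb E_\pi[W\mid x_j]\big)$. Each $\mathbb E_\pi[W\mid x_j]$ is $u(x_j)$ minus a polynomial of degree at most two. Its variance is at least the squared distance from $u$ to these polynomials in $L^2$ of the marginal law. This distance is positive and depends only on $u$.

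In both cases, Theorem 2 concludes the proof. ∎

**Proof of Theorem 4.** Let $a=\mathbb E_\psi|v_1|$, so that $\mathbb E_\psi|\langle v,b\rangle|=a|b|$ for all $b\in\mathbb R^d$.

*The event rate.* Let $F(x,v)$ be smooth, compactly supported and $[0,1]$-valued. The difference $F(x_1,v_1)-F(x_0,v_0)$ has mean zero. It equals $\int_0^1\langle v_r,\nabla_xF(x_r,v_r)\rangle\,dr$ plus one term of size at most $1$ for each event. Taking expectations and integrating by parts in $x$,
$$\Lambda\ge\mathbb E\langle v,\nabla_xF\rangle=\mathbb E\big[F\,\langle v,\nabla U\rangle\big].$$
Letting $F$ approximate the indicator of $\{\langle v,\nabla U\rangle>0\}$ gives $\Lambda\ge\frac a2\mathbb E_\pi|\nabla U|$.

Now take $F=F(x,v_j)$. Only jumps of $v_j$ contribute, and $\mathbb E_\psi[v_k\mid v_j]=0$ for $k\ne j$. The same argument gives $\Lambda_j\ge\frac a2\mathbb E_\pi|\partial_jU|$.

*The decorrelation time.* Let $t$ belong to the set defining $\tau$, and let $f$ be Lipschitz and $[0,1]$-valued. By (4),
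$$\operatorname{Var}_\pi f\le\mathbb E|f(x_t)-f(x_0)|\le ta\,\mathbb E_\pi|\nabla f| .$$
Take $f=(1-\operatorname{dist}(\cdot,A)/\varepsilon)_+$ and let $\varepsilon\to0$. This gives $\pi(A)(1-\pi(A))\le ta\,\pi^+(A)$, where $\pi^+$ is the Minkowski boundary measure. The Cheeger constant $h$ of $\pi$ is therefore at least $1/(2ta)$. Cheeger's inequality $C_P\le4/h^2$ yields $\tau\ge\sqrt{C_P}/(4a)$.

Multiplying the bounds proves the theorem. ∎

**Proof of Proposition 5.** Here $H=\bar U+|\xi|^2/2$ up to a constant. The flow preserves Lebesgue measure and $V+|\xi|^2/2$. The convex function $t\mapsto U_i(x+tv)$ has derivative $\langle v,\nabla U_i(x+tv)\rangle$ outside a countable set. Hence $H$ is absolutely continuous along flights, with derivative
$$\sum_i\langle\xi,\nabla W_i\rangle=\sum_i(\lambda_i-\lambda_i\circ\mathcal S).$$
When a flight reaches $\partial\mathcal O$, some $W_i$ tends to infinity and the others stay bounded below. This gives (A1.2).

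Each $R_i$ is an involution that preserves $\rho$, and $\lambda_i\circ R_i=\lambda_i\circ\mathcal S$. Refreshment is reversible with respect to $\rho$. This gives (A1.3). It also shows that the reversed process applies $R_i$ at rate $\lambda_i\circ\mathcal S$ and refreshes at rate $\gamma$.

Finally, $\mathbb E[2/s_i]=1$, and the positive part of a standard normal variable has mean less than $2/5$. Thus
$$\int\lambda_i\,d\rho\le\tfrac25\,\mathbb E_\pi\big(G_i^2+|\nabla U_i|^2\big)^{1/2}.$$
This gives the bound on $\Lambda$, and with it (A1.1). ∎

## Appendix B. Convergence of the barrier BPS

### B.1 Results used from the literature

**(R1)** [28, Theorem 1.3]. Let $\mathcal L$ generate a strongly continuous contraction semigroup on a complex Hilbert space. Suppose that $\|(\mathcal L-\mathrm i\omega)f\|\ge r\|f\|$ for all $\omega\in\mathbb R$ and $f\in\operatorname{Dom}(\mathcal L)$. Then $\|e^{t\mathcal L}\|\le5e^{-rt}$. (We have rounded up the prefactor $4.81\ldots$)

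**(R2)** [2, Chapter 3]. Let $\mu'\propto e^{-E}$ be a probability measure on $\mathbb R^k$, with $E$ smooth. The operator $A=-\Delta+\langle\nabla E,\nabla\rangle$ is essentially self-adjoint on $C_c^\infty$ in $L^2(\mu')$, and $-A$ generates a Markov semigroup. For $u\in C_c^\infty$, Bochner's identity holds:
$$\int(Au)^2d\mu'=\int\big(|\nabla^2u|^2+\langle\nabla u,\nabla^2E\,\nabla u\rangle\big)\,d\mu' .$$
Here and below, $|\cdot|$ is the Frobenius norm on matrices.

**(R3)** [21, Theorem 1.5]. For a log-concave probability density $\mu'$ and a locally Lipschitz $f\in L^1(\mu')$,
$$\sqrt{C_P(\mu')}\le C\sup_{F\ 1\text{-Lipschitz}}\mathbb E_{\mu'}|F-\mathbb E_{\mu'}F|,\qquad\mathbb E_{\mu'}|f-\mathbb E_{\mu'}f|\le C\sqrt{C_P(\mu')}\;\mathbb E_{\mu'}|\nabla f| .$$
The second inequality is due to Buser and Ledoux.

**(R4)** [13]. For a log-concave probability density $\mu'$ on $\mathbb R^k$ with $k\ge2$, we have $C_P(\mu')\le C\log k\,\|\operatorname{Cov}(\mu')\|_{\rm op}$.

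### B.2 Preliminary calculations

Norms without a subscript are those of $L^2(\mu)$ or $L^2(\rho)$. We put $m_\mu=1/C_P(\mu)$.

**Lemma 11.** *Let $\varphi\in H^1_{\rm loc}(\mathcal O)$ be scalar or vector valued, with $\varphi,\nabla\varphi\in L^2(\mu)$. There are $\varphi_k\in C_c^\infty(\mathcal O)$ such that $\varphi_k\to\varphi$ and $\nabla\varphi_k\to\nabla\varphi$ in $L^2(\mu)$. If $\varphi$ is a vector field with $\langle\nabla W_i,\varphi\rangle\in L^2(\mu)$ for all $i$, they can be chosen so that these quantities also converge in $L^2(\mu)$.*

*Proof.* We make three successive approximations. Each multiplies $\varphi$ by a scalar function with values in $[0,1]$ that tends to $1$. Thus $\varphi$ and $\langle\nabla W_i,\varphi\rangle$ converge by dominated convergence, and only the gradient needs checking.

First multiply by $\min(1,R/|\varphi|)$. This composes $\varphi$ with the projection onto a ball. The new gradient is bounded by $|\nabla\varphi|$ and equals $\nabla\varphi$ where $|\varphi|<R$. We may therefore assume that $\varphi$ is bounded.

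Next multiply by a cutoff of $|q|/R$, whose gradient is $O(1/R)$. We may therefore assume that $\varphi$ has bounded support.

Last, multiply by $\prod_i\eta(s_i/\varepsilon)$, where $\eta$ is smooth, vanishes on $[0,1]$ and equals $1$ on $[2,\infty)$. The gradients $\nabla s_i$ are bounded on bounded sets. The additional gradient term therefore has squared norm
$$O\Big(\varepsilon^{-2}\sum_i\mu(s_i<2\varepsilon)\Big)=O(\varepsilon),$$
because $s_i\sim\mathrm{Gamma}(3,1)$.

The function now has compact support in $\mathcal O$. Near this support, the density of $\mu$ and the $\nabla W_i$ are bounded, so mollification completes the proof. ∎

**Lemma 12.** *Let $g:\mathcal O\to\mathbb C$ be bounded and measurable with $\int g\,d\mu=0$, and let $\omega\in\mathbb R\setminus\{0\}$. There is $u\in H^2_{\rm loc}(\mathcal O)$ such that*
$$-\Delta u+\langle\nabla\bar U,\nabla u\rangle+\omega^2u=g\quad\text{a.e.},\tag{5}$$
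$$\|\nabla u\|^2+\omega^2\|u\|^2\le\frac{\|g\|^2}{m_\mu+\omega^2},\tag{6}$$
$$\|\nabla^2u\|^2+\frac12\sum_i\|\langle\nabla W_i,\nabla u\rangle\|^2\le\|g\|^2 .\tag{7}$$

*Proof.* Real and imaginary parts can be treated separately, so let $g$ be real. Extend it by zero outside $\mathcal O$.

*Smooth approximations.* Let $U_i^k$ be the convolution of $U_i$ with a symmetric mollifier supported in the ball of radius $1/k$. It is smooth and convex, satisfies $U_i^k\ge U_i$, and converges to $U_i$ locally uniformly. Its gradient is locally bounded uniformly in $k$, and converges to $\nabla U_i$ almost everywhere.

Let $w_k:\mathbb R\to\mathbb R$ be smooth, convex and decreasing, with $w_k(s)=-2\log s$ for $s\ge1/k$. Put
$$s_i^k=G_iy_i-U_i^k(x),\qquad E_k=V+\sum_iw_k(s_i^k),\qquad\mu_k\propto e^{-E_k}\ \text{ on }\mathbb R^{d+n}.$$
Since $w_k'\le0$ and $s_i^k$ is concave,
$$\nabla^2E_k\succeq\sum_iw_k''(s_i^k)\,\nabla s_i^k(\nabla s_i^k)^{\mathsf T}\succeq0.\tag{8}$$

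The function $w_k$ lies above its tangent at $1/k$, so $\int_{-\infty}^{1/k}e^{-s-w_k(s)}ds\le k^{-2}$. Changing variables from $y_i$ to $s_i^k$ and using dominated convergence in $x$, we obtain $\int e^{-E_k}\to\int_{\mathcal O}e^{-\bar U}$. The density of $\mu_k$ thus converges to that of $\mu$ locally uniformly on $\mathcal O$. By Scheffé's lemma, $\mu_k\to\mu$ in total variation.

*Uniform estimates.* Let $A_k$ be the closure of the operator in (R2) for $E_k$, and set $u_k=(A_k+\omega^2)^{-1}g$. Then
$$|u_k|\le\omega^{-2}\sup|g|,\qquad\omega^2\int u_k\,d\mu_k=\int g\,d\mu_k,\qquad\int\big(|\nabla u_k|^2+\omega^2u_k^2\big)d\mu_k=\int gu_k\,d\mu_k .$$
The spectral theorem gives $\|A_ku_k\|_{L^2(\mu_k)}\le\|g\|_{L^2(\mu_k)}$. Bochner's identity and (8), extended from $C_c^\infty$ by closure, then give
$$\int\Big(|\nabla^2u_k|^2+\sum_iw_k''(s_i^k)\langle\nabla s_i^k,\nabla u_k\rangle^2\Big)d\mu_k\le\int g^2d\mu_k.\tag{9}$$

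*Passage to the limit.* The sequence $u_k$ is bounded in $H^2_{\rm loc}(\mathcal O)$. Along a subsequence, it converges to some $u$ weakly in $H^2_{\rm loc}$, strongly in $H^1_{\rm loc}$ and almost everywhere. Since $\nabla E_k\to\nabla\bar U$ almost everywhere and locally boundedly on $\mathcal O$, equation (5) holds.

On a compact subset of $\mathcal O$, we have $w_k''(s_i^k)=2/(s_i^k)^2$ for large $k$. Also,
$$\frac{2}{s_i^{2}}\langle\nabla s_i,\nabla u\rangle^2=\frac12\langle\nabla W_i,\nabla u\rangle^2 .$$
Restrict the left side of (9) to this compact set, use lower semicontinuity, and let the set increase to $\mathcal O$. This proves (7).

The same argument, together with the uniform bound on $u_k$ and convergence in total variation, gives
$$\|\nabla u\|^2+\omega^2\|u\|^2\le\int gu\,d\mu\le\|g\|\,\|u\|,\qquad\int u\,d\mu=0 .$$
By Lemma 11, the Poincaré inequality for $\mu$ applies to $u$. Hence $\|u\|\le\|g\|/(m_\mu+\omega^2)$, and (6) follows. ∎

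**Lemma 13.** *Let $h(t)=2t_-^2-1$, where $t_-=\max(-t,0)$. For fixed $q\in\mathcal O$, $\xi\sim\mathcal N(0,I_{d+n})$ and $b\in\mathbb C^n$, the variable $\sum_ib_ih(\langle\xi,\nu_i\rangle)$ has mean zero, and*
$$\mathbb E\Big|\sum_ib_i\,h(\langle\xi,\nu_i\rangle)\Big|^2\le5K|b|^2 .$$

*Proof.* Each coordinate is non-zero in at most $K$ of the unit vectors $\nu_i$. By Cauchy–Schwarz, $|\sum_ib_i\nu_i|^2\le K|b|^2$. Their Gram matrix therefore satisfies $0\preceq\Gamma\preceq KI$.

Write $\circ$ for the entrywise product. By the Schur product theorem, for every $k\ge1$,
$$KI-\Gamma^{\circ k}=(KI-\Gamma)\circ\Gamma^{\circ(k-1)}\succeq0 .$$
Under $\mathcal N(0,1)$, the function $h$ has mean $0$ and variance $5$. Its coefficients $h_k$ in the orthonormal Hermite basis thus satisfy $h_0=0$ and $\sum_kh_k^2=5$. The second moment in the statement equals $\sum_{k\ge1}h_k^2\,b^*\Gamma^{\circ k}b$, which is at most $5K|b|^2$. ∎

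### B.3 Proof of Theorem 6

We use test functions that are affine in the velocity, as in [10, 19], within a resolvent estimate. Pairings of vectors are extended bilinearly to complex vectors. The inner product of $L^2(\rho)$ is $(f,g)=\int f\bar g\,d\rho$.

**Dissipation.** By Propositions 1 and 5, $P_t$ is a contraction semigroup on $L^2(\rho)$. It is strongly continuous, because paths are right-continuous and bounded continuous functions are dense. The same holds when $\gamma=0$. Call the two generators $\mathcal L$ and $\mathcal L_0$, and let $\Pi$ denote integration over $\xi$.

Conditioning on the first refreshment gives $\mathcal L=\mathcal L_0+\gamma(\Pi-I)$. Since $\mathcal L_0$ is dissipative,
$$-\operatorname{Re}(\mathcal Lf,f)\ge\gamma\|f-\Pi f\|^2,\qquad f\in\operatorname{Dom}(\mathcal L).\tag{10}$$

**Test functions.** The adjoint $P_t^*$ is the semigroup of the reversed process. Let $w=a(q)+\langle\xi,\varphi(q)\rangle$ with $a,\varphi\in C_c^\infty(\mathcal O)$. In the reversed process, bounce $i$ occurs at rate $|\nabla W_i|\langle\xi,\nu_i\rangle_-$ and changes $w$ by $-2\langle\xi,\nu_i\rangle\langle\nu_i,\varphi\rangle$. Dynkin's formula shows that $w\in\operatorname{Dom}(\mathcal L^*)$ and
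$$\mathcal L^*w=-\langle\xi,\nabla a\rangle-\langle\xi,\nabla\varphi\,\xi\rangle+\langle\nabla V,\varphi\rangle+\sum_i2\langle\xi,\nu_i\rangle_-^2\,\langle\nabla W_i,\varphi\rangle-\gamma\langle\xi,\varphi\rangle .\tag{11}$$
Its use is justified by stationarity, since each term belongs to $L^2(\rho)$.

The operator $\mathcal L^*$ is closed. By Lemma 11, the conclusion therefore extends to all $a,\varphi\in H^1_{\rm loc}(\mathcal O)$ for which $a$, $\nabla a$, $\varphi$, $\nabla\varphi$ and the $\langle\nabla W_i,\varphi\rangle$ belong to $L^2(\mu)$.

Fix $\omega\neq0$ and a bounded $g$ with $\int g\,d\mu=0$. Take $u$ from Lemma 12 and set
$$w=-\mathrm i\omega u+\langle\xi,\nabla u\rangle .$$
By (6), $\|w\|\le\|g\|/\sqrt{m_\mu}$. By (5) and (11), $(\mathcal L^*+\mathrm i\omega)w=g+\mathcal R$, where
$$\mathcal R=(2\mathrm i\omega-\gamma)\langle\xi,\nabla u\rangle-\big(\langle\xi,\nabla^2u\,\xi\rangle-\Delta u\big)+\sum_ih(\langle\xi,\nu_i\rangle)\,\langle\nabla W_i,\nabla u\rangle .$$
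Each of the three terms is annihilated by $\Pi$. By (6), the first has norm at most
$$\Big(\frac{4\omega^2+\gamma^2}{m_\mu+\omega^2}\Big)^{1/2}\|g\|\le\Big(2+\frac\gamma{\sqrt{m_\mu}}\Big)\|g\| .$$
The second has norm $\sqrt2\,\|\nabla^2u\|$, and the third is bounded by Lemma 13. By (7) and Cauchy–Schwarz, these two norms add up to at most $\sqrt{2+10K}\,\|g\|$. Put $B=7\sqrt K+\gamma/\sqrt{m_\mu}$. Since $3+\sqrt{2+10K}\le7\sqrt K$,
$$\|\mathcal R\|\le(B-1)\|g\| .$$

**Resolvent estimate.** Let $f\in\operatorname{Dom}(\mathcal L)\cap L_0^2(\rho)$ with $\|f\|=1$. Write
$$f_0=\Pi f,\qquad f_1=f-f_0,\qquad\varepsilon=\|(\mathcal L-\mathrm i\omega)f\| .$$
By (10), $\|f_1\|^2\le\varepsilon/\gamma$. Moreover,
$$\big((\mathcal L-\mathrm i\omega)f,\,w\big)=(f_0,g)+(f_1,\mathcal R).$$
The function $f_0$ has mean zero. Taking the supremum over bounded $g$ with mean zero and norm one gives
$$\|f_0\|\le\frac{\varepsilon}{\sqrt{m_\mu}}+(B-1)\|f_1\| .$$
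Therefore
$$1\le\|f_0\|+\|f_1\|\le\frac\varepsilon{\sqrt{m_\mu}}+B\sqrt{\frac\varepsilon\gamma}.$$

Suppose that $\varepsilon<\gamma/(4B^2)$. Then the last term is less than $1/2$. Since $\gamma/\sqrt{m_\mu}\le B$, the term before it is less than $1/(4B)<1/2$. This is a contradiction, so $\varepsilon\ge\gamma/(4B^2)=r$.

By continuity in $\omega$, the same bound holds for $\omega=0$. Applying (R1) on $L^2_0(\rho)$ proves (2). ∎

### B.4 Proofs of Theorems 7 and 9

**Proof of Theorem 7.** By (3), $1/G\le\sqrt3\,\sigma$. Proposition 5 then gives $\Lambda\le\sqrt3\,G+\frac45G\le3G$.

Under $\mu$, we have $y=(U(x)+s)/G$ with $\operatorname{Var}s=3$. The second inequality in (R3), applied to $U$ under $\pi$, gives
$$\mathbb E_\mu|y-\mathbb E_\mu y|\le\frac{C\sigma\,\mathbb E_\pi|\nabla U|+\sqrt3}G\le C\sigma .$$
Let $F$ be $1$-Lipschitz on $\mathbb R^{d+1}$, and put $F_0(x)=F(x,\mathbb E_\mu y)$. Then $|F-F_0|\le|y-\mathbb E_\mu y|$ and $\operatorname{Var}_\pi F_0\le\sigma^2$. Hence
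$$\mathbb E_\mu|F-\mathbb E_\mu F|\le\sigma+2\,\mathbb E_\mu|y-\mathbb E_\mu y|\le C\sigma .$$
The first inequality in (R3) now gives $\sqrt{C_P(\mu)}\le C\sigma$, and Theorem 6 gives $r\ge c/\sigma$.

For the two-sided bound, take $G=\mathbb E_\pi|\nabla U|$ and $\sigma=\sqrt{C_P}$, and use Theorem 4. ∎

**Proof of Theorem 9.** Let $(b,\theta)$ be a unit vector in $\mathbb R^d\times\mathbb R^n$. Under $\mu$,
$$\langle b,x\rangle+\langle\theta,y\rangle=\Big(\langle b,x\rangle+\sum_i\frac{\theta_i}{G_i}U_i(x)\Big)+\sum_i\frac{\theta_i}{G_i}s_i ,$$
and the two terms on the right are independent.

The second term has variance at most $3\sigma^2$. By (A3) and Cauchy–Schwarz,
$$\mathbb E_\pi\Big|\sum_i\frac{\theta_i}{G_i}\nabla U_i\Big|^2\le K\sum_i\theta_i^2\,\frac{\mathbb E_\pi|\nabla U_i|^2}{G_i^2}\le K|\theta|^2 .$$
By the Poincaré inequality for $\pi$, the first term has variance at most $2\sigma^2(|b|^2+K|\theta|^2)$. Thus $\|\operatorname{Cov}(\mu)\|_{\rm op}\le5K\sigma^2$, and (R4) gives $C_P(\mu)\le CK\sigma^2\ell$.

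Theorem 6 now yields $r\ge c/(K\sigma\sqrt\ell)$. Proposition 5 yields
$$\Lambda\le3\sum_iG_i\le3\Big(\frac n\sigma+\sum_i\|\nabla U_i\|_{L^2(\pi)}\Big).$$
Multiplying by $\tau\le(\log10)/r$ completes the proof. ∎

### B.5 Proofs of Proposition 8 and Corollary 10

**Proof of Proposition 8.** At a given state, define
$$\dot s=Gp-\langle v,\nabla U(x)\rangle,\qquad A=L|v|^2+G^2,\qquad a=\frac{|\dot s|}s,\qquad b=\sqrt{\frac As},\qquad\beta=a+b .$$
These quantities require one evaluation of $(U,\nabla U)$. Along the flight from this state, $|\ddot s|\le A$. For $0\le t\le1/(4\beta)$, it follows that
$$\Big|\frac{s(t)}s-1\Big|\le\frac14+\frac1{32}<\frac13,\qquad\Big|\frac{|\dot s(t)|}s-a\Big|\le\frac b4 .$$
On this window, the bounce rate is at most $3\beta$. The current value $\beta(t)$ satisfies
$$\beta(t)\ge\tfrac34\big(a-\tfrac b4\big)+\sqrt{\tfrac34}\;b\ge\tfrac23\beta .$$

The simulation proceeds as follows. Follow the flow until the first of three times: the end of the window, a refreshment, or a proposal from a Poisson clock of rate $3\beta$. Evaluate $(U,\nabla U)$ there. If it is a proposal, accept it as a bounce with probability $\lambda_1/(3\beta)$. Then start a new window. This is exact thinning.

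Each completed window contributes at least $1/6$ to the time integral of $\beta(t)$. The intensity of proposals is at most $\frac92\beta(t)$. The expected number of evaluations on $[0,t]$ is therefore at most $1+\big(\frac{21}2\,\mathbb E_\rho\beta+\gamma\big)t$.

Under $\rho$, the variable $s$ is independent of $(x,v,p)$, and $\mathbb E[1/s]=1/2$. Also $\mathbb E\dot s^2\le2G^2$ and $\mathbb EA=2G^2$. Hence $\mathbb E_\rho\beta\le G/\sqrt2+G\le2G$. Since $\gamma\le G$, the bound follows. Theorem 7 gives $\tau\le C/\sqrt m$, which proves the last claim. ∎

**Proof of Corollary 10.** Since $\partial_j^2U\ge1$, each conditional density of $x_j$ has a maximum at least that of the standard normal density, which exceeds $1/3$. By the identity in (3), $\mathbb E_\pi|\partial_jU|\ge2/3$. Theorem 4 gives the lower bound.

For the upper bound, all constants may depend on $M$. We have $t(e^t-o_j)\ge e^t-C$ for all $t\in\mathbb R$. The identity $\mathbb E_\pi\langle x,\nabla U\rangle=d$ therefore gives
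$$\sum_{j\sim k}\mathbb E_\pi(x_j-x_k)^2+\sum_{j\in J}\mathbb E_\pi e^{x_j}\le Cd .$$
It follows that $\sum_j\mathbb E_\pi(\partial_jU)^2=\mathbb E_\pi\Delta U\le Cd$. By (3), this also implies $C_P\ge c$.

The derivative of the factor at vertex $j$ is $\partial_jU$ minus at most $M$ edge differences. Hence $\sum_i\mathbb E_\pi|\nabla U_i|^2\le Cd$. Since $n\le Cd$, Cauchy–Schwarz gives $\sum_i\|\nabla U_i\|_{L^2(\pi)}\le Cd$. Theorem 9, with $K=M+1$, yields $\mathcal C\le Cd\sqrt{C_P\log d}$ and $\gamma\tau\le C$.

A bounce changes at most two coordinates of $v$, and a refreshment changes $d$. Thus $\mathcal C_{\rm loc}\le2\mathcal C+d\gamma\tau\le Cd\sqrt{C_P\log d}$. ∎
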